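# A Short Proof of the Error Bound for Dynamic Tensor Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Li (2019) cluster tensor samples through a power iteration whose updates are smoothed by the fused lasso, truncated and normalized. Their main theorem bounds the error of one such update at an arbitrary rank. We prove this bound in about a page, with the original constants, from two optimality conditions and the Cauchy–Schwarz inequality. The proof is deterministic and allows any way of breaking ties in the truncation. The printed statement needs three corrections, and we give a counterexample for each. The same argument also yields the clustering guarantees.

## 1 Introduction

Brain connectivity networks observed over time, like many other dynamic data sets, form tensors whose factors are sparse along some modes and smooth along others. Sun and Li (2019) estimate such factors by a structured power iteration and then apply $K$-means to them. The center of their theory is a non-asymptotic error bound, stated as their Theorem 1 for rank one and their Theorem 3 for a general rank. Their clustering results, Theorems 2 and 4, are derived from it.

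Three lines of work are related. The first studies truncation without smoothing (Yuan and Zhang, 2013; Sun et al., 2017). We borrow its device of restricting the noise to the union of two supports. The second studies convex penalties without truncation (Allen, 2012; Madrid Padilla and Scott, 2017). The latter paper bounds the error of a fused update through an optimality inequality, and is the closest to ours in method. The third treats different algorithms, namely fused alternating least squares (Wang and Nicolae, 2022) and $\ell_0$ fusion in tensor regression (Zhou et al., 2023).

For the fused lasso followed by truncation, the only argument we know is the original one. It identifies the update with a constrained minimizer, estimates the numerator and denominator of the power step term by term, and applies a fused lasso lemma whose proof is omitted. That lemma fails when the signal is zero and the noise is a nonzero constant vector. We use no result of that paper.

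Our argument has two parts. First, a single lemma about vectors controls fusion, truncation and normalization together. Its main tool is the standard fact that a reflected proximal map is nonexpansive (Bauschke and Combettes, 2011), in a special case that takes one line to prove. Second, one identity shows that the other CP components act as additional noise. This is a condensed form of the expansion used by Anandkumar et al. (2014) and by Sun and Li. **The whole proof of the main theorem is Lemma 1 together with Section S.4.**

The printed bound is false if read literally, so we make three corrections.

1. It is printed for every penalty above a threshold, but it must grow with the penalty. Our bound covers the same range and equals the printed one at the threshold.
2. It is printed for samples of any order $m$, but argued only for $m=2$. Its factor $1-\epsilon_0^2$ must depend on $m$. Our factor equals the printed one at $m=2$.
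3. The vectors entering the update must be sparse. The original argument uses this tacitly, and it is automatic within a sweep of the algorithm.

Sections 2 and 3 recall the model and the estimator. Section 4 states the theorems under their original numbers, and Section 5 gives the counterexamples. The proofs are in the Supplementary Materials.

## 2 Model

Let $m\ge2$. Stacking $N$ samples of order $m$ gives a tensor of size $d_1\times\cdots\times d_{m+1}$, with $d_{m+1}=N$ and all $d_j\ge2$. The model is
$$
\mathcal T=\mathcal T^*+\mathcal E,\qquad \mathcal T^*=\sum_{r=1}^R w_r^*\,\beta^*_{1,r}\circ\cdots\circ\beta^*_{m+1,r}. \tag{1}
$$
The $\beta^*_{j,r}$ are unit vectors, and the weights are positive with extremes $w_{\min}$ and $w_{\max}$.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a tensor. A vector is $s$-sparse if it has at most $s$ nonzero entries, and $v_S$ is $v$ with the entries outside $S$ set to zero. The difference matrix $D$ is given by $(Dv)_i=v_{i+1}-v_i$.

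For the clustering results only, the rows of $B^*=(\beta^*_{m+1,1},\dots,\beta^*_{m+1,R})$ form $K\ge2$ consecutive blocks of length $N/K$. Row $i$ equals the center $\mu^*_{k(i)}$ of its block. Let $\Gamma=\min_{k\ne k'}\|\mu_k^*-\mu_{k'}^*\|$. Since the columns of $B^*$ have unit norm,
$$
\Gamma^2\le 2\sum_k\|\mu^*_k\|^2=2KR/N. \tag{2}
$$

## 3 Estimation

Given $y\in\mathbb R^d$, an integer $1\le s\le d$ and a penalty $\lambda\ge0$, define $U_{s,\lambda}(y)=b$ by
$$
x=\mathrm{Norm}(y),\qquad z=\arg\min_u\big\{\|u-x\|^2+\lambda\|Du\|_1\big\},\qquad b=\mathrm{Norm}\big(\mathrm{Truncate}(z,s)\big). \tag{3}
$$
Here Truncate keeps $s$ entries of largest modulus, with ties broken arbitrarily. Also $\mathrm{Norm}(v)=v/\|v\|$, and $\mathrm{Norm}(0)$ is by convention the first coordinate vector.

Write $\mathcal T(u_1,\dots,u_m)=\mathcal T\times_1u_1\cdots\times_mu_m$. From current estimates $u_1,\dots,u_m$ of the $r$th component, which we call the inputs, Sun and Li compute
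$$
\hat\beta^{(1)}_{m+1,r}=U_{s_{m+1},\lambda_{m+1}}\big(\mathcal T(u_1,\dots,u_m)\big).
$$
A sweep updates modes $1,\dots,m+1$ in turn by the same rule. The last-mode estimates form a matrix $\hat B$ with rows $\hat\mu_i$. The estimated clusters minimize the $K$-means objective on these rows.

As in the original proofs, we analyze the update applied to $\mathcal T$ itself. The original algorithm also subtracts each fitted component before starting the next. The result is again of the form (1) if the fitting errors are counted as noise, so Theorems 1 and 3 apply to it. Neither paper bounds this extra noise.

## 4 Theory

### 4.1 Theory with $R=1$

The noise enters through its sparse spectral norm
$$
\eta=\sup\big\{|\langle\mathcal E(v_1,\dots,v_m),v_{m+1}\rangle| : \text{each } v_j \text{ is an } s_j\text{-sparse unit vector}\big\}.
$$
Let $M_d$ be the largest column norm of the pseudoinverse $D^\dagger$ in dimension $d$, and let $M=M_N$.

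**Assumption 1.** Each $\beta^*_{j,r}$ is $s_j$-sparse and satisfies $\|D\beta^*_{j,r}\|_1\le f_{0,j}$. Each input $u_j$ for component $r$ is an $s_j$-sparse unit vector with $\|u_j-\beta^*_{j,r}\|\le\epsilon_0<1$.

Put $\alpha=(1-\epsilon_0^2)(1-\epsilon_0^2/2)^{m-2}$. We drop the index $r$ when $R=1$.

**Theorem 1.** *Let $R=1$, let Assumption 1 hold, and suppose $\eta<\alpha w^*$. Put $\delta=\eta/(\alpha w^*-\eta)$. If $\lambda_{m+1}\ge2M\delta$, then*
$$
\|\hat\beta^{(1)}_{m+1}-\beta^*_{m+1}\|^2\le4\delta^2+4\lambda_{m+1}f_{0,m+1}.
$$

At $\lambda_{m+1}=2M\delta$ the right side is $(2\delta)^2+8Mf_{0,m+1}\delta$. For $m=2$ this is exactly the printed bound.

By the *Gaussian setting* we mean the setting of the original clustering proofs. The entries of $\mathcal E$ are standard normal, $s_{m+1}=N$, the quantities $m$ and $\epsilon_0$ are fixed, $N\to\infty$, and
$$
w_{\min}^2\Big/\Big\{\frac{N^2}{K}\Big(\prod_{j\le m}s_j\Big)\log\Big(N\prod_{j\le m}d_j\Big)\Big\}\to\infty. \tag{4}
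$$

**Theorem 2.** *Let $R=1$ and let Assumption 1 hold in the Gaussian setting. If $\lambda_{m+1}=O_p(1)$, then*
$$
\|\hat\beta^{(1)}_{m+1}-\beta^*_{m+1}\|=O_p(K/\sqrt N).
$$
*If $\lambda_{m+1}=o_p(1)$ and $\Gamma>CK/\sqrt N$ for some constant $C>0$, the clusters are recovered exactly with probability tending to one.*

The original Theorem 2 does not specify the penalty. The threshold of Theorem 1 satisfies $2M\delta\le\sqrt N\delta=o_p(\sqrt K)$, so it is covered when $K$ is bounded. By (2), $K$ is bounded whenever the separation condition holds. For growing $K$ the threshold can be too large, as Example 4 shows.

### 4.2 Theory with a general rank

Let $\xi=\max_j\max_{r\ne r'}|\langle\beta^*_{j,r},\beta^*_{j,r'}\rangle|$, with $\xi=0$ if $R=1$. Throughout this subsection we assume $\|\mathcal T^*\|\le C_1w_{\max}$ and write
$$
g(\epsilon)=C_1\epsilon^2+2\epsilon\xi(R-1)+\xi^2(R-1).
$$

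**Theorem 3 (main theorem).** *Let Assumption 1 hold for component $r$, and suppose $\rho:=w_{\max}g(\epsilon_0)+\eta<\alpha w_{\min}$. Put $\delta=\rho/(\alpha w_{\min}-\rho)$. If $\lambda_{m+1}\ge2M\delta$, then*
$$
\|\hat\beta^{(1)}_{m+1,r}-\beta^*_{m+1,r}\|^2\le4\delta^2+4\lambda_{m+1}f_{0,m+1}.
$$

Again, $m=2$ and $\lambda_{m+1}=2M\delta$ give exactly the printed bound. It holds for every noise tensor that meets the hypothesis, with no exceptional event.

The original general-rank clustering theorem adds three assumptions. The last is printed with a single $M$ but is used in every mode, and we state it accordingly.

**Assumption 2.** $C_1\epsilon_0+2\xi(R-1)\le w_{\min}/(8w_{\max})$ and $\epsilon_0+\xi^2(R-1)\le w_{\min}/(6w_{\max})$.

**Assumption 3.** $\eta<w_{\min}/6$.

**Assumption 4.** $M_{d_j}f_{0,j}\le\{w_{\max}g(\epsilon_0)+\eta\}/\{2w_{\min}(1-\epsilon_0^2)\}$ for every $j$.

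**Theorem 4.** *Let Assumptions 1–4 hold, for all modes and components, in the Gaussian setting. For any penalties and any positive number of sweeps,*
$$
\max_i\|\hat\mu_i-\mu^*_{k(i)}\|=O_p\big(K\sqrt{R/N}\big).
$$
*The clusters are recovered if $\Gamma>C_3K\sqrt{R/N}$ for a sufficiently large constant $C_3$.*

This theorem says less than it appears to. Its proof shows that Assumptions 2–4 force $R=1$, and (2) shows that the separation condition cannot hold with $C_3\ge1$. We therefore add a version that drops Assumption 4 and has content at every rank. Let $\Lambda_j=\sqrt{d_j}$ for $j\le m$, let $\Lambda_{m+1}=K/\sqrt N$, and put
$$
\epsilon_S=8\{w_{\max}\xi^2(R-1)+\eta\}/w_{\min},\qquad \epsilon_*=3\epsilon_S+16\max_j\lambda_j\Lambda_j .
$$

**Corollary 1.** *Let Assumptions 1 and 2 hold for all modes and components. Suppose $s_{m+1}=N$, $\alpha\ge3/4$ and $\epsilon_*\le\epsilon_0$. After $T$ sweeps, every factor has error at most $\epsilon_*+(3/4)^T\epsilon_0$. The clusters are recovered exactly if $\Gamma$ exceeds $3\sqrt R$ times this bound.*

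In the Gaussian setting, Corollary 1 gives the rate $K\sqrt{R/N}$ when $T\ge2\log N$ and both $\xi^2(R-1)$ and $\max_j\lambda_j\Lambda_j$ are $O(K/\sqrt N)$.

## 5 Examples

All examples have $R=1$ and $C_1=1$. Unless stated otherwise, $m=2$, $w^*=1$ and there is no truncation.

**Example 1 (the penalty).** Take $\mathcal E=0$, $\epsilon_0=0$ and $\beta_3^*=(0.6,0.8)$. The printed threshold and the printed bounds are zero. With $\lambda_3=1$ the fused vector is $(0.7,0.7)$, so the error is positive.

**Example 2 (the order).** Let $\beta^*_{m+1}$ be constant, so that $f_{0,m+1}=0$. Take inputs at distance exactly $\epsilon_0$ from their targets, and let $\mathcal E=-\eta\,u_1\circ\cdots\circ u_m\circ\beta^*_{m+1}$. If $(1-\epsilon_0^2/2)^m<\eta$, the update is $-\beta^*_{m+1}$ and the squared error is $4$.

This happens for $(m,\epsilon_0^2,\eta)=(5,2/3,0.15)$, where the printed Theorem 1 gives less than $3$. It also happens for $(500,0.01,0.1)$, where the printed Theorem 3 gives $1/16$. We do not determine for which small $m>2$ the printed factor could be kept.

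**Example 3 (sparse inputs).** Let $d_1=d_2=1201$ and $s_1=s_2=1$. Let $\beta_1^*=\beta_2^*=(1,0,\dots,0)$, let $\beta_3^*$ be constant, and put $v=(0,1,\dots,1)/\sqrt{1200}$. Take $u_1=u_2=0.96\beta_1^*+0.28v$ and $\mathcal E=-12\,v\circ v\circ\beta_3^*$. Then $\epsilon_0^2=0.08$ and $\eta=0.01$, so both printed bounds are below $1$. However, $\mathcal T(u_1,u_2)=-0.0192\beta_3^*$, so the squared error is $4$.

**Example 4 (growing $K$).** In the Gaussian setting take $d_1=d_2=2$, $\epsilon_0=0$, $K$ even, $N=K^4$ and $w^*=N\log N/\sqrt K$. Let the centers alternate between $0$ and $\sqrt{2/N}$. With probability tending to one, $\eta\asymp\sqrt N$, so the threshold penalty is $\lambda\asymp\sqrt K/\log N\to\infty$.

Applied to $\beta_3^*$, the fused lasso raises each zero block by at least $\lambda K/(2N)$. This map is 1-Lipschitz, and in (3) we have $\|x-\beta^*_3\|=o(K/\sqrt N)$ and $\|z\|\le1$. The error is therefore at least of order $\lambda K/\sqrt N$, which is not $O(K/\sqrt N)$.

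## References

Allen, G. I. (2012). Regularized tensor factorizations and higher-order principal components analysis. arXiv:1202.2476.

Anandkumar, A., Ge, R. and Janzamin, M. (2014). Guaranteed non-orthogonal tensor decomposition via alternating rank-1 updates. arXiv:1402.5180.

Bauschke, H. H. and Combettes, P. L. (2011). *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer.

Dalalyan, A. S., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli* 23, 552–581.

Madrid Padilla, O. H. and Scott, J. G. (2017). Tensor decomposition with generalized lasso penalties. *J. Comput. Graph. Statist.* 26. arXiv:1502.06930.

Ortelli, F. and van de Geer, S. (2021). Prediction bounds for higher order total variation regularized least squares. *Ann. Statist.* 49. arXiv:1904.10871.

Sun, W. W. and Li, L. (2019). Dynamic tensor clustering. *J. Amer. Statist. Assoc.* 114, 1894–1907. arXiv:1708.07259.

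Sun, W. W., Lu, J., Liu, H. and Cheng, G. (2017). Provable sparse tensor decomposition. *J. R. Stat. Soc. Ser. B* 79. arXiv:1502.01425.

Wang, J. and Nicolae, D. (2022). Fused orthogonal alternating least squares for tensor clustering. *Advances in Neural Information Processing Systems* 35.

Yuan, X.-T. and Zhang, T. (2013). Truncated power method for sparse eigenvalue problems. *J. Mach. Learn. Res.* 14, 899–925.

Zhou, J., Sun, W. W., Zhang, J. and Li, L. (2023). Partially observed dynamic tensor response regression. *J. Amer. Statist. Assoc.* 118. arXiv:2002.09735.

# Supplementary Materials

## S.1 Auxiliary lemmas

Theorems 1 and 3 need only the first lemma.

**Lemma 1.** *Let $\beta\in\mathbb R^d$ be an $s$-sparse unit vector with $\|D\beta\|_1\le f$. Let $y=a\beta+e$, where $\|e_S\|\le\rho$ whenever $|S|\le s$, and $a\ge a_0>\rho$. Put $\delta=\rho/(a_0-\rho)$. If $\lambda\ge2M_d\delta$, then*
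$$
\|U_{s,\lambda}(y)-\beta\|^2\le4\delta^2+4\lambda f.
$$

*Proof.* Let $x,z,b$ be as in (3). Put $L=\lambda f$ and $p=\|b-\beta\|^2/4\le1$. We must show that $p\le\delta^2+L$.

*Step 1: the noise.* Since $\langle y,\beta\rangle\ge a_0-\rho>0$, we can write
$$
nx=\beta+h,\qquad h=\frac{e-\langle e,\beta\rangle\beta}{\langle y,\beta\rangle}\perp\beta,\qquad n=\sqrt{1+\|h\|^2}.
$$
Let $A$ be the union of the supports of $\beta$ and $b$, and put $t=\|h\|$ and $\tau=\|h_A\|$. Averaging over subsets of size $s$ shows that any $k\ge s$ entries of $e$ have sum of squares at most $k\rho^2/s$. Removing the component along $\beta$ lengthens neither $e$ nor $e_A$. Hence
$$
st^2\le d\,\delta^2,\qquad s\tau^2\le\min(d,2s)\,\delta^2. \tag{S1}
$$
We have $\langle\beta,b\rangle=1-2p$. The part of $b$ orthogonal to $\beta$ is supported on $A$ and has norm $2\sqrt{p(1-p)}$. Therefore
$$
n\langle x,b\rangle\le1-2p+2\tau\sqrt{p(1-p)}\le1+\tau^2-(p+p^2). \tag{S2}
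$$

*Step 2: optimality.* Compare the objective in (3) at $z$ with its values at $z+\theta u$ and $(1-\theta)z$, and let $\theta\downarrow0$. This gives
$$
2\langle x-z,u\rangle\le\lambda\|Du\|_1\quad\text{for all }u,\text{ with equality at }u=z. \tag{S3}
$$
In particular $\langle x-z,z\rangle\ge0$. Moreover, $b$ maximizes $\langle z,\cdot\rangle$ over $s$-sparse unit vectors, however ties are broken. Taking $u=\beta$ in (S3), we get
$$
n\langle z,b\rangle\ge n\langle z,\beta\rangle\ge1-nL/2. \tag{S4}
$$

*Step 3: comparison.* We may assume $\delta^2+L<1$.

Suppose first that $s=d$. Then $\tau\le t\le\delta$ and $n<2$, so $z\ne0$ by (S4). Thus $b=z/\|z\|$ and $\langle z,b\rangle\le\langle x,b\rangle$. Now (S2) and (S4) give $p\le\tau^2+nL/2\le\delta^2+L$.

Suppose next that $s<d$. Since $\|2z-x\|^2=1-4\langle x-z,z\rangle\le1$, we have $2\langle z,b\rangle\le1+\langle x,b\rangle$. With (S2), (S4) and $n\le1+t^2/2$, this gives
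$$
p+p^2\le\tau^2+n(1+L)-1\le L+\tau^2+(1+L)t^2/2. \tag{S5}
$$
The $k$th column of $D^\dagger$ is the centered unit step at $k$, whose squared norm is $k(d-k)/d$. So $4M_d^2$ equals $d$ for even $d$ and $d-1/d$ for odd $d$. Also $f\ge s^{-1/2}$, because $\beta$ has both a zero entry and an entry of modulus at least $s^{-1/2}$. Hence
$$
sL^2\ge4M_d^2\delta^2\ge(d/2+\lfloor d/2\rfloor)\,\delta^2\ge(d-1)\,\delta^2 .
$$
Combining this with (S1) and $\min(d,2s)\le s+\lfloor d/2\rfloor$, we obtain
$$
\tau^2+t^2/2\le\delta^2+L^2,\qquad \tau^2+t^2\le3\delta^2+L^2 .
$$
Average these two inequalities with weights $1-L$ and $L$, and substitute in (S5):
$$
p+p^2\le L+L^2+(1+2L)\delta^2\le(\delta^2+L)+(\delta^2+L)^2 .
$$
Thus $p\le\delta^2+L$. ∎

The next two lemmas are used only for clustering. The interpolation of signs in Lemma 2 is a known device for total variation penalties (Dalalyan et al., 2017; Ortelli and van de Geer, 2021).

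**Lemma 2.** *Let $\beta$, $y$ and $\delta$ be as in Lemma 1, with $\delta\le1$. For every $\lambda\ge0$,*
$$
\|U_{s,\lambda}(y)-\beta\|\le3\delta+4\lambda\Lambda,
$$
*where $\Lambda=\sqrt d$. If $s=d$ and $\beta$ is constant on $K$ consecutive blocks of equal length, one may take $\Lambda=K/\sqrt d$.*

*Proof.* Steps 1 and 2 above hold for every $\lambda\ge0$. With $\Delta=\|b-\beta\|$, they give
$$
\Delta^2/2-\tau\Delta\le n\langle x,\beta-b\rangle\le n\langle x-z,\beta-b\rangle .
$$
Since $2\tau\le3\delta$, it suffices to bound the right side by $2\lambda\Lambda\Delta$. By (S3) it is at most $n\lambda\|\beta-b\|_1\le n\lambda\sqrt{2s}\,\Delta$, and (S1) gives $n^2\le2d/s$. This proves the first claim.

In the block case $n\le\sqrt2$. Set $\sigma_0=\sigma_d=0$, set $\sigma_i=\operatorname{sign}(D\beta)_i$ at the block boundaries, and interpolate linearly. The vector $\sigma=(\sigma_1,\dots,\sigma_{d-1})$ satisfies
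$$
\|\sigma\|_\infty\le1,\qquad\langle\sigma,D\beta\rangle=\|D\beta\|_1,\qquad\|D^\top\sigma\|\le\sqrt d\cdot 2K/d=2\Lambda .
$$
If $z\neq0$, then $b=z/\|z\|$, and (S3) gives
$$
\langle x-z,\beta-b\rangle\le\tfrac\lambda2\big(\|D\beta\|_1-\|Db\|_1\big)\le\tfrac\lambda2\langle D^\top\sigma,\beta-b\rangle\le\lambda\Lambda\Delta .
$$
If $z=0$, then (S3) gives $1/n\le\lambda\|D\beta\|_1/2\le\lambda\Lambda$, so $\Delta\le2\le4\lambda\Lambda$. ∎

**Lemma 3.** *(a) In the Gaussian setting, $\eta/w_{\min}=o(\sqrt{K/N})$ on an event of probability tending to one. (b) If $\Gamma>3\|\hat B-B^*\|_F$, the estimated clusters are the true ones.*

*Proof.* (a) An $s$-sparse unit vector has $\ell_1$ norm at most $\sqrt s$. So $\eta$ is at most $(\prod_{j\le m+1}s_j)^{1/2}$ times the largest modulus of an entry of $\mathcal E$. With $P=\prod_{j\le m+1}d_j$, a union bound shows that this modulus exceeds $2\sqrt{\log P}$ with probability at most $2/P$. Now apply (4).

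(b) Put $F=\|\hat B-B^*\|_F$. The true partition has $K$-means cost at most $F^2$. Two rows of $\hat B$ from different clusters are at distance at least $\Gamma-\sqrt2F>\sqrt2F$, so any cell containing both costs more than $F^2$. Hence each cell of an optimal partition lies within a true cluster. As there are only $K$ cells, the partitions agree. ∎

## S.2 Proof of Theorem 1

We have $\mathcal T(u_1,\dots,u_m)=a\beta^*_{m+1}+e$, where $e=\mathcal E(u_1,\dots,u_m)$ and
$$
a=w^*\prod_{j\le m}\langle u_j,\beta_j^*\rangle\ge w^*(1-\epsilon_0^2/2)^m\ge\alpha w^* .
$$
The inputs are sparse, so $\|e_S\|\le\eta$ whenever $|S|\le s_{m+1}$. Apply Lemma 1 with $a_0=\alpha w^*$ and $\rho=\eta$. ∎

## S.3 Proof of Theorem 2

On the event of Lemma 3(a), the decomposition in Section S.2 has $\delta=o(\sqrt{K/N})$. Lemma 2 bounds the error by $o(\sqrt{K/N})+4\lambda_{m+1}K/\sqrt N$. This gives the rate, and Lemma 3(b) gives exact recovery. ∎

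## S.4 Proof of Theorem 3

Put $v_j=u_j-\beta^*_{j,r}$. By (1),
$$
\mathcal T(u_1,\dots,u_m)=\sum_{k=1}^Rw_k^*c_k\,\beta^*_{m+1,k}+\mathcal T^*(v_1,v_2,u_3,\dots,u_m)+\mathcal E(u_1,\dots,u_m),
$$
where
$$
c_k=\Big(\langle u_1,\beta^*_{1,k}\rangle\langle u_2,\beta^*_{2,k}\rangle-\langle v_1,\beta^*_{1,k}\rangle\langle v_2,\beta^*_{2,k}\rangle\Big)\prod_{j=3}^m\langle u_j,\beta^*_{j,k}\rangle .
$$
Substitute $u_j=\beta^*_{j,r}+v_j$ in the bracket. For $k\ne r$ this gives $|c_k|\le\xi^2+2\xi\epsilon_0$. For $k=r$, the identity $\langle v_j,\beta^*_{j,r}\rangle=-\|v_j\|^2/2$ gives
$$
c_r=\Big(1-\frac{\|v_1\|^2+\|v_2\|^2}2\Big)\prod_{j=3}^m\Big(1-\frac{\|v_j\|^2}2\Big)\ge\alpha .
$$
The $\mathcal T^*$ term has norm at most $C_1w_{\max}\epsilon_0^2$. The $\mathcal E$ term has norm at most $\eta$ on any $s_{m+1}$ coordinates.

Therefore $\mathcal T(u_1,\dots,u_m)=a\beta^*_{m+1,r}+e$, where $a=w_r^*c_r\ge\alpha w_{\min}$ and $\|e_S\|\le w_{\max}g(\epsilon_0)+\eta$ whenever $|S|\le s_{m+1}$. Apply Lemma 1 with $a_0=\alpha w_{\min}$. ∎

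## S.5 Proof of Theorem 4

*Step 1: the assumptions force $R=1$ and no truncation.* Assumption 2 gives $\epsilon_0\le1/6$ and $w_{\max}g(\epsilon_0)\le w_{\min}/6$. Assumptions 3 and 4 then give $M_{d_j}f_{0,j}\le6/35<\sin10^\circ$.

A vector $\beta\in\mathbb R^d$ differs from its mean vector by $D^\dagger D\beta$, whose norm is at most $M_d\|D\beta\|_1$. So every factor lies within $10^\circ$ of a constant unit vector. If $R\ge2$, this gives $\xi\ge\cos20^\circ$, whereas Assumption 2 gives $\xi\le1/16$. Hence $R=1$. Also $s_j=d_j$ for every $j$, since otherwise $M_{d_j}f_{0,j}\ge\frac12\sqrt{(d_j-1)/s_j}\ge\frac12$, as in the proof of Lemma 1.

*Step 2: the iterates.* Work on the event of Lemma 3(a), with $N$ large. Consider an update whose inputs are within $30^\circ$ of their targets, as the initial ones are. Let $\beta$ be its target and $c$ the nearby constant unit vector.

Then $y=a\beta+e$ with $a\ge w^*(\cos30^\circ)^m$ and $\|e\|\le\eta$. Thus $\|x-\beta\|\le2\eta/a=o(\sqrt{K/N})$, and $x$ is within $20^\circ$ of $c$. By (S3), $\|z\|\le1$ and $\langle z,c\rangle=\langle x,c\rangle\ge\cos20^\circ$. So $b$ is within $20^\circ$ of $c$, and hence within $30^\circ$ of $\beta$. By induction this applies to every update.

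*Step 3: the last mode.* Clipping a vector at $\pm\|x\|_\infty$ cannot increase the objective in (3), so $\|z\|_\infty\le\|x\|_\infty$. Since $\|z\|\ge\cos20^\circ$ and $\|\beta\|_\infty\le\sqrt{K/N}$,
$$
\|b-\beta\|_\infty\le\|x\|_\infty/\cos20^\circ+\|\beta\|_\infty=O\big(\sqrt{K/N}\big).
$$
This implies the stated rate. The last assertion holds vacuously for $C_3\ge1$, by (2). ∎

## S.6 Proof of Corollary 1

Suppose all current errors are at most $\epsilon\in[\epsilon_*,\epsilon_0]$. The decomposition in Section S.4 applies in any mode. By Assumption 2, it holds with
$$
a_0=\tfrac34w_{\min},\qquad\rho=w_{\max}g(\epsilon)+\eta\le w_{\min}(\epsilon+\epsilon_S)/8\le w_{\min}/4 .
$$
Hence $\delta\le(\epsilon+\epsilon_S)/4$, and Lemma 2 bounds the new error by $\frac34\epsilon+\frac14\epsilon_*\le\epsilon$. Each sweep therefore multiplies the excess of the bound over $\epsilon_*$ by $3/4$, which proves the first claim. Since $\|\hat B-B^*\|_F$ is at most $\sqrt R$ times the largest error, Lemma 3(b) gives the second. ∎
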